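\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Linear Regression in Ferromagnetic Inverse Ising Problems
Generically Learns the Gomory--Hu Tree in the Zero-Temperature Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression is a mismatched estimator for Ising data, yet it identifies
tree-like networks in the paramagnetic phase. We determine what it learns when
both assumptions are dropped. The teacher is a zero-field ferromagnet on an
arbitrary connected graph, the number of spins is fixed, and the inverse
temperature $\beta$ tends to infinity. For generic couplings, the inverse
correlation matrix is dominated by the Gomory--Hu tree of the network, which
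encodes the minimum cuts between all pairs of spins and need not be a subgraph.
The regression coefficients concentrate on this tree, and the tree is recovered
from data at the order of sample size at which the empirical correlation matrix
becomes invertible. Under the same genericity assumption, we obtain the exact
leading term on every true edge and show that its sign is correct. Without
genericity, ridge regression with an exponentially small penalty learns the
edge-connectivity classes, and all regression coefficients of a fully connected
ferromagnet are positive once every coupling exceeds a size-dependent constant.
Finally, for any ferromagnet and all $\beta$ outside a discrete set, the false
edges of the infinite-sample estimator are exactly the nonadjacent pairs joined
by three disjoint paths.
\end{abstract}

\section{Introduction}

The Ising model is a standard description of dependent binary data, and
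inferring its network from spin snapshots is known as the inverse Ising problem
\cite{NZB}. Since the likelihood is hard to evaluate, two kinds of substitutes
are common. Local methods, such as pseudolikelihood and interaction screening,
fit a correctly specified conditional model \cite{RWL,VMLC}. Mean-field methods
invert the correlation matrix \cite{KR,RT}. Up to normalization, this inversion
is the linear regression of each spin on the others, a model that does not
contain the teacher.

Meng, Obuchi and Kabashima \cite{MOK1} showed by the replica method that the
mismatch can be harmless. If the teacher is tree-like and paramagnetic, the mean
regression coefficients are supported on the true edges, and the bias caused by
a ridge penalty decays exponentially with graph distance. They named the removal
of these two assumptions as a direction for future work. Their subsequent
analyses of the Lasso \cite{MOK2,MOK3} retain both.

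Outside this regime the picture is incomplete. The inverse correlation matrix is
known to respect the graph when separators are very small \cite{LW,WM}. Several
simple learning algorithms provably fail on particular graphs at strong coupling
\cite{BM}. The poor performance of mean-field inversion at low temperature is
also well documented, and is usually attributed to the presence of several
thermodynamic states \cite{NB,DRT}. A recent general guarantee for learning from
low-order statistics uses moments beyond the second \cite{JSVLM}. These results
do not say which network the linear estimator returns when it fails.

This paper answers that question for ferromagnets of fixed size in the limit
$\beta\to\infty$. For generic couplings, the estimator returns edges of the
\emph{Gomory--Hu tree} \cite{GH}, a classical object of network flow theory. This
tree can be far from the teacher. On a periodic square lattice with slightly
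inhomogeneous couplings it is a star, and every other spin is regressed on its
center, however distant. The failure occurs although the ground state is unique
up to a global flip. Ridge regression is governed by minimum cuts as well, and
its bias does not decay with distance.

The true edges survive at lower orders, and their analysis is the main technical
part of the paper. An entry of the inverse correlation matrix is a signed sum
over chains of cuts. We give an uncrossing procedure which shows that, on a true
edge of a generic teacher, all dominant chains have the same sign. Uncrossing is
the standard tool for minimum cuts \cite{GH}, and Gomory--Hu trees have long been
related to minimum-weight bases of cuts \cite{Has}. To our knowledge, their role
in the inverse Ising problem and the resulting formulas are new.

Section 2 fixes the setting. Section 3 states the low-temperature results.
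Section 4 draws the consequences for structure learning and treats finite
temperature. Section 5 gives examples, and Section 6 discusses what remains open.
Proofs of the theorems are in the appendices.

\section{Inverse Ising Problem}

\subsection{Teacher Model and Linear Estimator}

Let $V$ be a set of $N\ge2$ spins with distribution
\begin{equation}
P(s)\propto\exp\Bigl(\beta\sum_{i<j}J_{ij}s_is_j\Bigr),\qquad s\in\{\pm1\}^V .
\end{equation}
Unless stated otherwise, $J_{ij}\ge0$ and the network of \emph{true edges}
$\{ij:J_{ij}>0\}$ is connected. Put $C=\av{ss^\top}$ and $\Gamma=C^{-1}$. With
infinitely many samples, the ridge estimator for spin $i$ minimizes
$\av{(s_i-\sum_{j\ne i}w_js_j)^2}+\varepsilon\sum_jw_j^2$. The solution is
\begin{equation}\label{eq:w}
w^\varepsilon_{ij}=-\frac{[(C+\varepsilon I)^{-1}]_{ij}}{[(C+\varepsilon I)^{-1}]_{ii}},
\qquad w_{ij}:=w^0_{ij}=-\frac{\Gamma_{ij}}{\Gamma_{ii}} .
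\end{equation}
With $M$ independent samples, $C$ is replaced by the empirical matrix $\hat C$.
Limits are taken as $\beta\to\infty$ with $N$ and $J$ fixed.

Unfrustrated couplings of both signs reduce to this setting by a gauge
transformation. Nonnegative fields $\beta h_i$ do so by adding a spin coupled to
each $i$ with strength $h_i$, whose coefficient is the intercept.

\subsection{Cuts and the Gomory--Hu Tree}

A \emph{cut} is an unordered partition of $V$ into two nonempty sides, and we
denote it by either side $T$. It \emph{splits} a pair of vertices if they lie on
different sides. Its value is $c(T)=\sum_{u\in T,v\notin T}J_{uv}$. For all
$T,W\subseteq V$,
\begin{equation}\label{eq:sub}
\Delta(T,W):=c(T)+c(W)-c(T\cap W)-c(T\cup W)
=2\!\!\sum_{u\in T\setminus W,\;v\in W\setminus T}\!\!J_{uv}\ \ge0 .
\end{equation}
Let $\mu(i,j)$ be the least value of a cut splitting $i,j$, and let
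$\mu_i=\max_{j\ne i}\mu(i,j)$.

Gomory and Hu \cite{GH} proved that there is a tree $\cT$ on $V$ with the
following property. For each tree edge $e=uv$, the cut $U_e$ formed by the two
components of $\cT-e$ has value $\mu_e:=\mu(u,v)$. It follows that $\mu(i,j)$ is
the least $\mu_e$ on the tree path from $i$ to $j$. We fix such a tree.

We call the teacher \emph{generic} if, for every tree edge $e$, the cut $U_e$ is
the only cut of value $\mu_e$ that splits $e$. In a connected network different
cuts cross different sets of true edges. Hence almost every choice of couplings
on a given network has distinct cut values and is generic.

\section{Low-Temperature Analysis}

\subsection{Dominant Structure}

The first result needs no genericity. It says that a spin is regressed on the
spins to which it has the largest maximum flow, whether or not they are its
neighbors.

\begin{theorem}\label{th:all}
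For every connected ferromagnet and $i\ne j$, we have
$\Gamma_{ij}=O(e^{2\beta\mu(i,j)})$. The coefficients $w_{ij}$ are bounded,
$\sum_{j\ne i}w_{ij}\to1$, and $w_{ij}\to0$ whenever $\mu(i,j)<\mu_i$.
\end{theorem}

Many spins $j$ can attain $\mu_i$, even for a generic teacher. The estimator
chooses among them according to the tree.

\begin{theorem}\label{th:tree}
For a generic connected ferromagnet and $i\ne j$,
\begin{equation}\label{eq:tree}
e^{-2\beta\mu(i,j)}\,\Gamma_{ij}\longrightarrow
\begin{cases}-1/4,& ij\in\cT,\\ 0,& ij\notin\cT.\end{cases}
\end{equation}
Consequently, $\cT$ is the unique maximum spanning tree for the weights
$|\Gamma_{ij}|$ when $\beta$ is large. The vector $(w_{ij})_{j\neq i}$ converges
to the uniform distribution on the tree neighbors $j$ of $i$ with
$\mu(i,j)=\mu_i$.

Let $\mu^*=\max_e\mu_e$ and $M=M(\beta)$. If $Me^{-2\beta\mu^*}\to\infty$, then
$\hat C$ is invertible with probability tending to one, and the same conclusions
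hold in probability for $\hat C^{-1}$. If $Me^{-2\beta\mu^*}\to0$, then $\hat C$
is singular with probability tending to one.
\end{theorem}

Both theorems are proved in Appendix B.

\subsection{Entries on the True Edges}

Equation \eqref{eq:tree} does not tell whether a true edge outside $\cT$ is seen
at all. To describe its entry, consider two distinct tree edges $e,f$. The
\emph{inner} endpoint of each is the one nearer to the other edge, and the
remaining endpoint is \emph{outer}. The inner endpoints may coincide. A
\emph{band} for $(e,f)$ is a cut with both inner endpoints on one side and both
outer endpoints on the other. Let $b(e,f)$ be the least value of a band. Define
\begin{equation}\label{eq:kappa}
\kappa_{ij}=\max\Bigl\{\sum_{r=0}^k\mu_{e_r}-\sum_{r=1}^kb(e_{r-1},e_r)\Bigr\},
\end{equation}
where $(e_0,\dots,e_k)$ ranges over the subsequences of the tree path from $i$ to
$j$ that contain its first and last edge. For $ij\in\cT$ this gives
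$\kappa_{ij}=\mu(i,j)$. In general, $\kappa_{ij}$ is computable in polynomial
time by minimum cuts and dynamic programming.

\begin{theorem}\label{th:edge}
For a generic connected ferromagnet and every true edge $ij$,
\begin{equation}\label{eq:edge}
\Gamma_{ij}=-\frac{n_{ij}}4\,e^{2\beta\kappa_{ij}}\,(1+o(1)),
\end{equation}
where $n_{ij}\ge1$ is the number of ways to choose a maximizing subsequence in
\eqref{eq:kappa} together with minimizing bands. Moreover
$\kappa_{ij}\ge J_{ij}$, and $\kappa_{ij}\ge2J_{ij}$ if $ij\notin\cT$. In
particular, $w_{ij}>0$ on every true edge for all large $\beta$.
\end{theorem}

The proof is in Appendix C. For fully connected teachers, the sign statement
holds without genericity and uniformly in the couplings.

\begin{theorem}\label{th:M}
For each $N$ there is a constant $a_N$ such that, if $\beta J_{ij}\ge a_N$ for
all $i\ne j$, then $\Gamma_{ij}<0$ for all $i\neq j$.
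\end{theorem}

The proof is in Appendix D. Thus $\Gamma$ is an M-matrix in this regime, as it is
for an attractive Gaussian model \cite{KaR}.

\subsection{Effect of Regularization}

For $t>0$, say that $i$ and $j$ are in the same \emph{$t$-class} if $i=j$ or
$\mu(i,j)>t$. These classes are the components left after deleting from $\cT$ the
edges with $\mu_e\le t$.

\begin{theorem}\label{th:ridge}
Consider any connected ferromagnet. Let $t>0$ differ from every $\mu_e$, and put
$\varepsilon=e^{-2\beta t}$. If the $t$-class $Y$ of $i$ has at least two
elements, then for $j\ne i$,
\[
w^\varepsilon_{ij}\longrightarrow
\begin{cases}1/(|Y|-1),& j\in Y,\\ 0,& j\notin Y.\end{cases}
\]
\end{theorem}

The proof is in Appendix E. In contrast with the exponential decay found in
\cite{MOK1}, the ridge coefficients are flat on a connectivity class. As the
penalty decreases, the estimator runs through the hierarchy of these classes.

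\section{Consequences for Structure Learning}

On a tree-shaped teacher, $\Gamma_{ij}=-\frac12\sinh2\beta J_{ij}$ exactly
\cite{RT,MOK1}. This suggests the estimate
$J^{\rm est}_{ij}=(2\beta)^{-1}\operatorname{arsinh}(-2\Gamma_{ij})$.

\begin{corollary}
Consider a generic connected ferromagnet.
\begin{enumerate}
\item On each true edge, $J^{\rm est}_{ij}\to\kappa_{ij}\ge J_{ij}$. Equality
holds if and only if $ij$ is a bridge of the network.
\item If some edge of $\cT$ is not a true edge, then for large $\beta$ no
threshold on $|\Gamma_{ij}|$ recovers the network, even one depending on $\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The limit follows from Theorem \ref{th:edge}. A bridge has $\mu(i,j)=J_{ij}$, and
Theorems \ref{th:all} and \ref{th:edge} give $J_{ij}\le\kappa_{ij}\le\mu(i,j)$.
For any other true edge, either $\kappa_{ij}=\mu(i,j)>J_{ij}$ or
$\kappa_{ij}\ge2J_{ij}$.

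For the second part, let $e=uv\in\cT$ be a false edge and let $xy$ be a true edge
split by $U_e$. Then $xy\notin\cT$ and $\mu(x,y)\le\mu_e$. Hence
$\Gamma_{xy}=o(\Gamma_{uv})$ by \eqref{eq:tree}.
\end{proof}

The sizes of the false entries at low temperature are controlled by edge
connectivity. Their locations, at almost all temperatures, are determined by
vertex connectivity. A \emph{theta} between nonadjacent $i,j$ is a union of three
internally vertex-disjoint paths from $i$ to $j$.

\begin{theorem}\label{th:supp}
Allow couplings of either sign, and let $i\neq j$ be nonadjacent. If there is no
theta between them, then $\Gamma_{ij}=0$ for every $\beta$. Otherwise, let $\ell$
be the least number of edges in such a theta. Then, as $\beta\to0$,
\[
\Gamma_{ij}=-4\beta^\ell\sum_{\Theta:\,|\Theta|=\ell}\ \prod_{uv\in\Theta}J_{uv}
+O(\beta^{\ell+1}).
\]
For a ferromagnet and all $\beta$ outside a discrete set, the nonzero
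off-diagonal entries of $\Gamma$ are exactly the true edges and the pairs joined
by a theta.
\end{theorem}

The proof is in Appendix F. The vanishing statement uses the linearity of
conditional means given two spins, which also underlies \cite{WM}.

\section{Examples}

\paragraph{Triangle.} Let $J_{12}>J_{13}>J_{23}>0$. The tree is the star centered
at $1$, and \eqref{eq:kappa} gives
\[
\kappa_{12}=J_{12}+J_{23},\qquad \kappa_{13}=J_{13}+J_{23},\qquad
\kappa_{23}=2J_{23}.
\]
Thus the factor $2$ in Theorem \ref{th:edge} is sharp.

\paragraph{Nearly uniform regular networks.} Consider a $d$-regular graph in
which every cut with at least two vertices on each side crosses at least $d+1$
edges. The periodic square lattice of side at least $3$ is an example. Let the
couplings lie in $[1,1+1/d)$, and suppose that the strengths
$\sigma_u=c(\{u\})$ are distinct, with maximum at $h$.

Every single-vertex cut has value less than $d+1$, and every other cut has value
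at least $d+1$. Hence $\{u\}$ is the unique minimum cut between $u$ and $h$, and
$\cT$ is the star centered at $h$. Theorem \ref{th:tree} gives $w_{uh}\to1$ for
\emph{every} $u\ne h$. On a true edge avoiding $h$, we find
$\kappa_{ij}=\sigma_i+\sigma_j-\sigma_h$.

\section{Summary and Discussion}

For a generic ferromagnet of fixed size at low temperature, the linear estimator
learns the Gomory--Hu tree. True edges retain the correct sign, but false edges
can exceed them by exponential factors. The order of limits matters: our
constants depend on $N$, and we make no claim about $N\to\infty$ at fixed
$\beta$. Frustrated teachers are covered only by Theorem \ref{th:supp}.

Theorems \ref{th:edge}, \ref{th:M} and \ref{th:supp} suggest that
$\Gamma_{ij}\le0$ for all $i\ne j$, for every zero-field ferromagnet at every
temperature. We have not been able to prove this. Even at low temperature, our
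sign results leave out sparse nongeneric teachers and, for sparse generic
teachers, false edges outside $\cT$.

\appendix
\section*{Appendices}

\section{Expansion of the Inverse Correlation Matrix}

Let $p_T$ be the probability that the plus and minus spins form the cut $T$. Then
$p_T=e^{-2\beta c(T)}/Z$, where $1\le Z\le2^N$ and $Z\to1$. Orient each tree edge
$e=uv$ and put $y_e=(s_u-s_v)/2\in\{0,\pm1\}$. Write $y=As$, and define
\[
G=\av{yy^\top}=\sum_Tp_T\,y(T)y(T)^\top,\qquad L=A^\top G^{-1}A .
\]
The vector $y(T)$ is defined up to sign. Since $U_e$ splits no tree edge except
$e$, we have $G\succeq\operatorname{diag}(p_{U_e})$. Together with Hadamard's
inequality, this gives for every principal submatrix
\begin{equation}\label{eq:det}
\prod_{e\in F}p_{U_e}\le\det G[F]\le\prod_{e\in F}G_{ee},
\qquad G_{ee}=\sum_{T\text{ splits }e}p_T\le2^Np_{U_e}.
\end{equation}
In the generic case, $G_{ee}/p_{U_e}\to1$.

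\begin{lemma}\label{le:L}
$\Gamma=L+O(1)$. The bound depends only on $N$ once $\beta\min_e\mu_e$ exceeds a
constant depending only on $N$.
\end{lemma}

\begin{proof}
Fix a vertex $o$ with unit vector $\delta_o$, and let $v=\av{ys_o}$. Block
inversion in the coordinates $(y,s_o)$ gives
\[
\Gamma=L+\frac{zz^\top}{1-v^\top G^{-1}v},\qquad z=\delta_o-A^\top G^{-1}v .
\]
Let $D=\operatorname{diag}(G_{ee})$. Both $|G_{ef}|$ and $|v_e|$ are at most
$\av{|y_e|}=G_{ee}$, so the entries of $D^{-1}G$ and $D^{-1}v$ are bounded by $1$.
By \eqref{eq:det}, $\det(D^{-1}G)\ge2^{-N^2}$. Cramer's rule gives
$G^{-1}v=O(1)$. Finally, $|v_e|\le2^Ne^{-2\beta\mu_e}$, so the denominator tends
to $1$.
\end{proof}

A \emph{walk} from $i$ to $j$ is a sequence
$\omega=(e_0,T_1,e_1,\dots,T_k,e_k)$ with $k\ge0$. Here the $e_r$ are tree edges,
$i\in e_0$, $j\in e_k$, consecutive edges are distinct, and the cut $T_r$ splits
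both $e_{r-1}$ and $e_r$. It is a \emph{chain} if all its edges are distinct. Its
\emph{score} is
\[
X(\omega)=\sum_{r=0}^k\mu_{e_r}-\sum_{r=1}^kc(T_r).
\]
We often use the following fact.
\begin{quote}
(S) If $T$ splits two distinct tree edges, one of which is $e$, then
$c(T)\ge\mu_e$. The inequality is strict in the generic case, since $T\ne U_e$.
\end{quote}

Expanding a cofactor over permutations gives the standard path formula (see, for
example, \cite{JW})
\[
(G^{-1})_{ef}=\sum(-1)^k\prod_{r=1}^kG_{e_{r-1}e_r}\;
\frac{\det G[\cT\setminus\{e_0,\dots,e_k\}]}{\det G},
\]
summed over sequences of distinct edges with $e_0=e$ and $e_k=f$. Substituting the
sum over cuts and using \eqref{eq:det}, we obtain the finite expansion
\begin{equation}\label{eq:chain}
L_{ij}=\frac14\sum_{\text{chains }\omega}
\operatorname{sgn}(\omega)\,\theta_\omega\,e^{2\beta X(\omega)},
\end{equation}
where
\[
\operatorname{sgn}(\omega)=4A_{e_0i}A_{e_kj}
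\prod_{r=1}^k\bigl(-y_{e_{r-1}}(T_r)\,y_{e_r}(T_r)\bigr)\in\{\pm1\}.
\]
The factors $\theta_\omega$ are positive and bounded. They tend to $1$ in the
generic case.

\section{Proofs of Theorems \ref{th:all} and \ref{th:tree}}

\begin{lemma}\label{le:mu}
A chain from $i$ to $j\ne i$ has score at most $\mu(i,j)$. The inequality is
strict if the teacher is generic and $k\ge1$.
\end{lemma}

\begin{proof}
Let $g$ be an edge of the tree path from $i$ to $j$ with $\mu_g=\mu(i,j)$.

Suppose first that $g=e_m$ for some $m$. Pair $T_r$ with $e_{r-1}$ for $r\le m$,
and with $e_r$ for $r>m$. Then (S) gives the claim.

Otherwise, let $W$ be the side of $U_g$ containing $i$. For some $m$ we have
$e_{m-1}\subseteq W$ and $e_m\cap W=\emptyset$. For either side $T$ of $T_m$, the
set $T\cap W$ splits $e_{m-1}$ and $T\cup W$ splits $e_m$. By \eqref{eq:sub},
\[
\mu_{e_{m-1}}+\mu_{e_m}\le c(T\cap W)+c(T\cup W)\le c(T_m)+\mu_g .
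\]
Only one side of $U_{e_{m-1}}$ is contained in $W$, so we can choose $T$ such that
$T\cap W$ is not a side of that cut. The first inequality is then strict in the
generic case. Pair the remaining cuts with the remaining edges as before.
\end{proof}

\paragraph{Proof of Theorem \ref{th:all}.}
The bound on $\Gamma_{ij}$ follows from \eqref{eq:chain} and Lemmas \ref{le:L}
and \ref{le:mu}. The least mean square error for spin $i$ is $1/\Gamma_{ii}$, so
\[
1/\Gamma_{ii}\le\min_{j\ne i}\av{(s_i-s_j)^2}=O(e^{-2\beta\mu_i}).
\]
Hence $w_{ij}=O(e^{-2\beta(\mu_i-\mu(i,j))})$. The two constant configurations
contribute $(1-\sum_jw_{ij})^2/Z$ to the error, which tends to zero. This proves
that $\sum_jw_{ij}\to1$. \qed

\paragraph{Proof of Theorem \ref{th:tree}.}
For $i\ne j$, a chain with $k=0$ exists exactly when $ij\in\cT$. It has sign $-1$
and score $\mu(i,j)$. Lemma \ref{le:mu} therefore gives \eqref{eq:tree}. Every
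pair outside $\cT$ eventually has smaller weight than each edge of its tree path.
Thus $\cT$ is the unique maximum spanning tree.

The rows of $L$ sum to zero because $A\mathbf 1=0$. Hence
$\Gamma_{ii}=-\sum_{j\ne i}\Gamma_{ij}+O(1)$, and \eqref{eq:tree} gives the limit
of $w_{ij}$.

For the empirical version, replace $p_T$ by the observed frequency $\hat p_T$.
Markov's inequality shows that $\hat p_T/p_T$ is bounded in probability for every
$T$. If $Me^{-2\beta\mu^*}\to\infty$, Chebyshev's inequality gives
$\hat p_{U_e}/p_{U_e}\to1$ in probability for every $e$. The proof of Lemma
\ref{le:L}, including the invertibility of the matrix, and the estimates above
use only these two properties of the weights.

If $Me^{-2\beta\mu^*}\to0$, take $e$ with $\mu_e=\mu^*$. With probability tending
to one its endpoints agree in every sample, and then $\hat C$ is singular. \qed

\section{Proof of Theorem \ref{th:edge}}

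Fix $i\ne j$. Call a walk \emph{straight} if its edges occur in order along the
tree path from $i$ to $j$ and all its cuts are bands. The largest score of a
straight walk is $\kappa_{ij}$.

Every straight walk is a chain of sign $-1$. Indeed, orient the path from $i$ to
$j$. Then $4A_{e_0i}A_{e_kj}=-1$, and $y_{e_{r-1}}y_{e_r}=-1$ on a band.

If $ij\in\cT$, then $\kappa_{ij}=\mu(i,j)\ge J_{ij}$. Otherwise let $e,f$ be the
first and last edges of the path. Let $U\ni i$ and $U'\ni j$ be the corresponding
sides of $U_e$ and $U_f$. They are disjoint, and $U\cup U'$ defines a band. So
\[
\kappa_{ij}\ge c(U)+c(U')-c(U\cup U')=\Delta(U,U')\ge2J_{ij}.
\]
In both cases $\kappa_{ij}>0$ on a true edge, and the remainder in Lemma
\ref{le:L} is negligible. By \eqref{eq:chain}, the theorem follows from the next
lemma.

\begin{lemma}\label{le:main}
Every walk from $i$ to $j$ has score at most $\kappa_{ij}$. If the teacher is
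generic and $J_{ij}>0$, then only straight walks attain this score.
\end{lemma}

\begin{proof}
We transform any walk into a straight one without lowering its score. We then
show that the last step raises the score.

\medskip\noindent\textbf{Step 1: sliding an edge.}
Suppose that $T$ splits tree edges $e$ and $f$, and that $g$ lies strictly
between them on the tree. Let $W$ be the side of $U_g$ containing $f$. Choose the
side $T$ that contains the endpoint of $g$ in $W$. Then $T\cap W$ splits $g$ and
$f$, while $T\cup W$ splits $e$. By \eqref{eq:sub},
\begin{equation}\label{eq:slide}
\bigl[\mu_g-c(T\cap W)\bigr]-\bigl[\mu_e-c(T)\bigr]
=\Delta(T,W)+\bigl[c(T\cup W)-\mu_e\bigr]\ge0 .
\end{equation}
We call the replacement of $(e,T,f)$ by $(g,T\cap W,f)$ \emph{sliding $e$ to
$g$}.

\medskip\noindent\textbf{Step 2: the moves.}
Repeatedly apply the first available move in the following list. Each move can
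also be read from $j$ to $i$. We call a move \emph{strict} if (S) shows that it
raises the score in the generic case.

\begin{enumerate}
\item \emph{Repeated edge.} If $e_r=e_{r'}$ with $r<r'$, delete
$T_{r+1},e_{r+1},\dots,T_{r'},e_{r'}$. This move is strict.

\item \emph{A cut that is not a band.} Suppose that $(e,T,f)$ occurs and $T$ is
not a band. Choose the side $T$ containing the inner endpoint of $e$. It omits
the inner endpoint of $f$, so the path between these endpoints leaves $T$ along
some edge $g$. Let $W$ be the side of $U_g$ containing $e$. Replace $(e,T,f)$ by
$(e,T\cap W,g,T\cup W,f)$. The score rises by $\Delta(T,W)\ge0$.

\item \emph{Backward start.} Suppose that $k\ge1$ and $e_1$ lies on the side of
$U_{e_0}$ containing $i$.
\begin{enumerate}
\item If $i\in e_1$, delete $e_0$ and $T_1$. This move is strict.
\item Otherwise, slide $e_0$ to the first edge of the path from $i$ to $e_1$.
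\end{enumerate}

\item \emph{Reversal.} Suppose that $(e',T,e,T',e'')$ occurs with $e'$ and $e''$
on the same side $R$ of $U_e$. Both cuts are bands, and we represent them by the
sides containing their inner endpoints. Both sides contain the endpoint $u$ of
$e$ in $R$ and omit the other endpoint.
\begin{enumerate}
\item If $T$ splits $e''$, delete $e$ and $T'$. This move is strict. The case in
which $T'$ splits $e'$ is symmetric.
\item If $e''\subseteq T$ and $e'\subseteq T'$, replace the segment by
$(e',T\cap T',e'')$. Since $T\cup T'$ splits $e$, the score rises by
\begin{equation}\label{eq:cap}
\Delta(T,T')+\bigl[c(T\cup T')-\mu_e\bigr]\ge0 .
\end{equation}
\item Otherwise we may assume by symmetry that $e''\cap T=\emptyset$. As
$u\in T$, the cut $T$ splits an edge $g$ strictly between $e$ and $e''$. Slide
$e$ to $g$ in $(e,T',e'')$, and keep $T$ as the cut between $e'$ and $g$. If
$g=e'$, also delete $T$ and one copy of $g$, in which case the move is strict.
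\end{enumerate}
\end{enumerate}

No move lowers the score. Let $\Lambda$ be the sum of the tree distances between
the midpoints of consecutive edges of the walk. It is an integer, and
$\Lambda\ge k$. Moves 1, 3 and 4 decrease $\Lambda$. For move 4, this is because
two edges on the same side of $U_e$ are joined by a path that avoids the midpoint
of $e$. Move 2 preserves $\Lambda$ and increases $k$. The procedure therefore
terminates.

At termination there is no reversal, so the edges occur in order along a tree
path. There is no backward start at either end, so this path runs from $i$ to
$j$. All cuts are bands. The final walk is thus straight, which proves the first
assertion.

\medskip\noindent\textbf{Step 3: a property of optimal walks.}
From now on the teacher is generic and $J_{ij}>0$. Call a walk \emph{optimal} if
its score is $\kappa_{ij}$. In a segment $(e,T,f)$, the \emph{branch behind $e$}
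is the side of $U_e$ that does not contain $f$. The branch behind $f$ is defined
likewise.
\begin{quote}
(B) In an optimal walk, each of these two branches lies on one side of $T$.
\end{quote}
To see this, let $U$ be the branch behind $e$, and choose the side $T$ containing
the outer endpoint of $e$. Suppose that $U\not\subseteq T$. Then $T\cap U$ splits
$e$ and differs from the cut $U_e$, so $c(T\cap U)>c(U)$. By \eqref{eq:sub},
$c(T\cup U)<c(T)$. But $T\cup U$ also splits $e$ and $f$. This produces a walk of
score greater than $\kappa_{ij}$, which is impossible.

\medskip\noindent\textbf{Step 4: the last move.}
Suppose that an optimal walk is not straight, and apply the moves to it. All the
resulting walks are optimal, and no move changes the score. Let the last move
turn $\omega$ into the straight walk $\omega'$. Both satisfy (B). The move is not
strict, so it is one of 2, 3(b), 4(b), or 4(c) with $g\neq e'$.

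In each case we show that $i$ and $j$ lie in the two opposite set differences of
the relevant term $\Delta$. By \eqref{eq:sub}, the move then raises the score by
at least $2J_{ij}$, a contradiction.

\emph{Move 2.} The edges $e,g,f$ occur in order on the path from $i$ to $j$, so
$i\in W$ and $j\notin W$. The side $T$ omits the outer endpoint of $e$ and
contains that of $f$. By (B) for $\omega$, we get $i\notin T$ and $j\in T$.

\emph{Moves 3(b) and 4(c).} Use the notation $(e,T,f)\mapsto(g,T\cap W,f)$ of
Step 1. Let $R$ be the side of $U_e$ containing $f$.

We first claim that $i\in R$. In move 3(b) this is the hypothesis. In move 4(c),
the cut between $e'$ and $g$ in $\omega'$ also splits $e$. By (B), the edge $e$ is
not inside the branch behind $e'$. That branch contains $i$, so $i$ and $e'$ lie
on the same side $R$ of $U_e$.

Equality in \eqref{eq:slide} and genericity give $T\cup W=R$. Since $\omega'$ is
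straight, $i\notin W$ and $j\in W$. Hence $i\in T\setminus W$. The set $T\cap W$
is the inner side of a band of $\omega'$, so it omits $j$ by (B). Hence
$j\in W\setminus T$.

\emph{Move 4(b).} The new cut $T\cap T'$ splits $e$. By (B) for $\omega'$, the
edge $e$ lies in neither of the branches behind $e'$ and $e''$, which contain $i$
and $j$ respectively. Thus $i,j\in R$, and these are also the branches behind
$e'$ and $e''$ in the segments $(e',T,e)$ and $(e,T',e'')$. By (B) for $\omega$,
we get $i\notin T$ and $j\notin T'$. Equality in \eqref{eq:cap} and genericity
give $T\cup T'=R$. Hence $i\in T'\setminus T$ and $j\in T\setminus T'$.
\end{proof}

\section{Proof of Theorem \ref{th:M}}

We first note that the analysis of $L$ does not require a graph. Let $\tilde c$ be
a set function with $\tilde c(T)=\tilde c(V\setminus T)$ and
$\tilde c(\emptyset)=0$, taking distinct values on distinct cuts. Suppose that its
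defect $\tilde\Delta(T,W)$, defined as in \eqref{eq:sub}, is positive whenever
neither set contains the other.

Every symmetric submodular function has a Gomory--Hu tree in the sense of Section
2.2 \cite{GR}. With $p_T=e^{-2\beta\tilde c(T)}$, the expansion \eqref{eq:chain}
and Lemma \ref{le:main} remain valid. Indeed, $J_{ij}>0$ was used in that lemma
only to make a defect positive when $i$ and $j$ lie in the opposite differences.
Therefore
\begin{equation}\label{eq:neg}
L_{ij}<0\quad\text{for all $i\ne j$ and all large $\beta$,
for the weights given by $\tilde c$.}
\end{equation}

Now regard the $p_T$ as variables. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
(\det G)\,L_{ij}=\bigl(A^\top\operatorname{adj}(G)A\bigr)_{ij}
=\sum_{\cF}\alpha_\cF\prod_{T\in\cF}p_T ,
\end{equation}
where $\cF$ ranges over the sets of $N-2$ distinct cuts. The coordinates $y$ of
two spanning trees are related by an integer matrix with integer inverse. Hence
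$\det G$, $L$ and the coefficients $\alpha_\cF$ do not depend on the tree. In
particular, the $\alpha_\cF$ do not depend on $J$.

Write $c(\cF)=\sum_{T\in\cF}c(T)$, $m=\min\{c(\cF):\alpha_\cF\ne0\}$ and
$\eta=\min_{u\ne v}J_{uv}$. We claim that
\begin{equation}\label{eq:gap}
\alpha_\cF>0\quad\Longrightarrow\quad c(\cF)\ge m+\eta/2 .
\end{equation}
Suppose that this fails for $\cF$. Lower the value of each cut in $\cF$ by
$\eta/2$. Any other family has at most $N-3$ cuts in common with $\cF$, so $\cF$
becomes the unique cheapest family with a nonzero coefficient. The defect of each
pair of non-nested sets was at least $2\eta$ and is now at least $\eta$. A further
small perturbation makes all cut values distinct and preserves the uniqueness and
the positivity. For the resulting $\tilde c$, the term $\cF$ dominates
\eqref{eq:CB} as $\beta\to\infty$. This contradicts \eqref{eq:neg} and proves
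\eqref{eq:gap}.

Let $m'$ be the least total cut value of a monomial in $\det G$. Both $m$ and $m'$
are continuous in $J$. When the couplings are rationally independent, the teacher
is generic. The leading terms of \eqref{eq:CB} do not cancel, by \eqref{eq:gap},
and $\det G$ has nonnegative coefficients. Theorem \ref{th:edge} then gives
$m'-m=\kappa_{ij}\ge\eta$. By continuity, $m'-m\ge\eta$ for all positive $J$.

If $\beta\eta$ exceeds a constant depending only on $N$, it follows from
\eqref{eq:CB} and \eqref{eq:gap} that $L_{ij}\le-\gamma_Ne^{2\beta\eta}$, where
$\gamma_N>0$ depends only on $N$. Since $\mu_e\ge\eta$ for every $e$, Lemma
\ref{le:L} completes the proof. \qed

\section{Proof of Theorem \ref{th:ridge}}

Let $\mathcal N$ be the space of vectors that sum to zero on every $t$-class, and
let $\Pi$ be the orthogonal projection onto it. Put $H=(I+C/\varepsilon)^{-1}$.

For $x\in\mathcal N$, the function $x^\top s$ is a linear combination of the $y_e$
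with $\mu_e>t$. Thus
\[
0\le x^\top(I-H)x\le x^\top Cx/\varepsilon\longrightarrow0 .
\]
Next, let $s^e$ be a configuration forming the cut $U_e$, and put
$B=\mathbf 1\mathbf 1^\top+\sum_{\mu_e<t}s^e(s^e)^\top$. These vectors span the
functions that are constant on classes, so $\ker B=\mathcal N$. Their
probabilities are much larger than $\varepsilon$. Hence
$C/\varepsilon\succeq r_\beta B$ with $r_\beta\to\infty$, and
\[
0\preceq H\preceq(I+r_\beta B)^{-1}\longrightarrow\Pi .
\]
Every limit point of $H$ lies between $0$ and $\Pi$ and has the same quadratic
form as $\Pi$ on $\mathcal N$. So $H\to\Pi$. Finally, $\Pi_{ii}=1-1/|Y|$, and for
$j\ne i$ the entry $\Pi_{ij}$ is $-1/|Y|$ on $Y$ and $0$ elsewhere. Substitution
in \eqref{eq:w} proves the theorem. \qed

\section{Proof of Theorem \ref{th:supp}}

Suppose that there is no theta. By Menger's theorem, a set $S$ of at most two
other vertices separates $i$ from $j$. Let $O$ be the component of $i$ after
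deleting $S$. For $u\in O$, the conditional mean of $s_u$ given all spins outside
$O$ is an odd function of $s_S$. An odd function of at most two binary spins is
linear. Hence the regression of $s_O$ on the other spins has no coefficient
outside $S$. Its coefficient matrix is
$-\Gamma_{OO}^{-1}\Gamma_{O,V\setminus O}$, so $\Gamma_{ij}=0$.

For the expansion, absorb $\beta$ into $J$ and take the Taylor series of
$\Gamma_{ij}$ at $J=0$. The coefficient of a monomial is unchanged if all
couplings absent from it are set to zero. By the first part, it vanishes unless
the support of the monomial contains a theta. There are thus no terms of degree
below $\ell$, and each term of degree $\ell$ is the product over one theta. It
remains to compute its coefficient on a network that is itself a theta.

Let $\Sigma$ be the covariance matrix of the residuals of $s_i$ and $s_j$ after
regression on all other spins. Then $\Gamma_{ij}=-\Sigma_{ij}/\det\Sigma$, and
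$\det\Sigma=1$ at $J=0$. If $u_1,u_2,u_3$ are the neighbors of $i$, the
conditional mean of $s_i$ is
\[
\tanh\Bigl(\sum_{r=1}^3J_{iu_r}s_{u_r}\Bigr)
=\text{linear terms}+\zeta_i\,s_{u_1}s_{u_2}s_{u_3},
\qquad \zeta_i=-2J_{iu_1}J_{iu_2}J_{iu_3}\bigl(1+O(|J|^2)\bigr).
\]
The same holds at $j$. Since $s_i$ and $s_j$ are conditionally independent,
$\Sigma_{ij}=\zeta_i\zeta_jQ$, where $Q$ is the covariance of the residuals of the
two cubic monomials.

The six couplings at $i$ and $j$ already occur in $\zeta_i\zeta_j$, so we may set
them to zero in $Q$. This leaves three independent paths. Each cubic monomial is
then orthogonal to every spin, and $Q$ is the product of $\tanh J_{uv}$ over the
remaining edges. The coefficient is therefore $-(-2)^2=-4$.

For a ferromagnet the sum over thetas is positive. On a true edge,
$\Gamma_{ij}=-\beta J_{ij}+O(\beta^2)$. Each of these entries is thus a nonzero
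real-analytic function of $\beta$, and its zeros are isolated. \qed

\begin{thebibliography}{99}
\bibitem{NZB} H. C. Nguyen, R. Zecchina and J. Berg. Inverse statistical
problems: from the inverse Ising problem to data science. \emph{Adv. Phys.} 66,
2017.
\bibitem{RWL} P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional
Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann.
Statist.} 38, 2010.
\bibitem{VMLC} M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction
screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS},
2016.
\bibitem{KR} H. J. Kappen and F. B. Rodr\'iguez. Efficient learning in Boltzmann
machines using linear response theory. \emph{Neural Comput.} 10, 1998.
\bibitem{RT} F. Ricci-Tersenghi. The Bethe approximation for solving the inverse
Ising problem: a comparison with other inference methods. \emph{J. Stat. Mech.},
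2012.
\bibitem{MOK1} X. Meng, T. Obuchi and Y. Kabashima. Structure learning in inverse
Ising problems using $\ell_2$-regularized linear estimator. arXiv:2008.08342.
\bibitem{MOK2} X. Meng, T. Obuchi and Y. Kabashima. Ising model selection using
$\ell_1$-regularized linear regression: a statistical mechanics analysis.
arXiv:2102.03988.
\bibitem{MOK3} X. Meng, T. Obuchi and Y. Kabashima. On model selection consistency
of Lasso for high-dimensional Ising models. \emph{AISTATS}, 2023.
\bibitem{LW} P.-L. Loh and M. J. Wainwright. Structure estimation for discrete
graphical models: generalized covariance matrices and their inverses.
arXiv:1212.0478.
\bibitem{WM} N. Wermuth and G. M. Marchetti. Generating large Ising models with
Markov structure via simple linear relations. arXiv:1704.01649.
\bibitem{BM} J. Bento and A. Montanari. Which graphical models are difficult to
learn? arXiv:0910.5761.
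\bibitem{NB} H. C. Nguyen and J. Berg. Mean-field theory for the inverse Ising
problem at low temperatures. \emph{Phys. Rev. Lett.} 109, 2012.
\bibitem{DRT} A. Decelle and F. Ricci-Tersenghi. Solving the inverse Ising problem
by mean-field methods in a clustered phase space with many states. \emph{Phys.
Rev. E} 94, 2016.
\bibitem{JSVLM} A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra.
Computationally sufficient statistics for Ising models. arXiv:2602.12449.
\bibitem{GH} R. E. Gomory and T. C. Hu. Multi-terminal network flows. \emph{J.
Soc. Indust. Appl. Math.} 9, 1961.
\bibitem{Has} R. Hassin. Solution bases of multiterminal cut problems. \emph{Math.
Oper. Res.} 13, 1988.
\bibitem{KaR} S. Karlin and Y. Rinott. M-matrices as covariance matrices of
multinormal distributions. \emph{Linear Algebra Appl.} 52--53, 1983.
\bibitem{JW} B. Jones and M. West. Covariance decomposition in undirected Gaussian
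graphical models. \emph{Biometrika} 92, 2005.
\bibitem{GR} M. X. Goemans and V. S. Ramakrishnan. Minimizing submodular functions
over families of sets. \emph{Combinatorica} 15, 1995.
\end{thebibliography}

\end{document}
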